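\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bandit Convex Optimization with Hard Constraints\\ from Polylogarithmically Many Distinct Decisions}
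\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bandit convex optimization with adversarial losses and unknown convex constraints, where the learner is judged by its regret and by the cumulative \emph{hard} violation $\sum_{t=1}^T\max\{g_t(x_t),0\}$. We reduce this problem to a short sequence of small multi-armed bandit problems. The resulting polynomial-time algorithm sees one noisy loss value per round, has regret $\tO(d^9\sqrt T)$ against an oblivious adversary in dimension $d$, and plays only $\poly(d,\log T)$ \emph{distinct points in the entire game}. It needs no smoothness, strong convexity or Slater condition. Because decisions are repeated, constraints can be learned point by point. For any form of constraint feedback, the hard violation is at most $\poly(d,\log T)$ times the error with which the cumulative violation of one fixed point can be estimated. It follows that, for constraints with noise level $\sigma$ and total drift $C$, the minimax hard violation is $1+\sigma\sqrt T+\min\{C,\sigma T\}$ up to a factor $\poly(d,\log T)$. We also obtain square-root regret and hard violation for conditional value-at-risk constraints and for chance constraints observed through one bit per round.
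\end{abstract}

\section{Introduction}

Bandit Convex Optimization (BCO) is a game of $T$ rounds on a convex body $\cX\subseteq\R^d$ \citep{flaxman}. In round $t$ the learner picks $x_t\in\cX$ and sees only the value at $x_t$ of a convex loss $f_t$, possibly with noise. In the constrained version the decision should also satisfy $g_t(x_t)\le0$ for an unknown convex function $g_t$. The learner wants small regret against the best feasible point and small cumulative hard violation
\[
V_T=\sum_{t=1}^T\max\{g_t(x_t),0\},
\]
in which slack on one round does not compensate for a violation on another.

Hikima \citep{hikima} studies this problem when two exact loss values and the whole function $g_t$ are revealed in each round, and states bounds of $O(d^2\sqrt T)$ on the regret and $O(d^2T^{3/4})$ on the violation. That paper asks what can be done with one loss value, and with bandit feedback on the constraint too. These are the conditions under which a physical system is tuned: one setting is tried at a time, and its cost and safety are both measured with noise.

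Noise is a particular obstacle for hard constraints. An unbiased observation of $g_t(x_t)$ does not give an unbiased observation of its positive part, and averaging over different points lets positive and negative values cancel. The difficulty is greater when the constraint concerns the tail of a distribution. With a few arms there is a simple remedy, which is to measure the same arm repeatedly. The known adversarial BCO algorithms with regret $\tO(\poly(d)\sqrt T)$ do not permit this, since they may choose a new point in every round.

We show that new points are rarely needed. Although the losses change arbitrarily, $\poly(d,\log T)$ adaptively chosen points suffice to compete with the whole convex body. Handling hard constraints then becomes an estimation problem at a single point.

\subsection{Related work}

Long-term constraints were introduced by Mahdavi et al.\ \citep{mahdavi} and the hard metric by Yuan and Lamperski \citep{yuan}. For adversarial constraints with exact feedback, Guo et al.\ \citep{guo} obtain $O(\sqrt T)$ regret with $O(T^{3/4})$ violation. Sinha and Vaze \citep{sinha} reduce the violation to $O(\sqrt T\log T)$. Geometric methods give $O(\sqrt T)$ with polynomial dependence on $d$ \citep{sarkar}, and $O(T^{1/3})$ for $d=2$ \citep{bala}. These algorithms observe gradients or whole functions.

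For noisy constraint values, a fixed \emph{linear} constraint can be satisfied in every round if a safe point is known and the losses are fully revealed. The regret is $\tO(T^{2/3})$ in \citep{chaudhary} and $\tO(\sqrt T)$ in \citep{hutchinson}. There are also results for kernel classes \citep{guozhu} and for other constraint classes of bounded complexity \citep{sridharan}. For finitely many arms, Stradi et al.\ \citep{stradi} obtain hard violation bounds that degrade with the drift of the constraints. Aggarwal \citep{aggarwal} proves that with noise and unrestricted drift, regret and hard violation cannot both be sublinear, even with exact gradients.

Without unknown constraints, Bubeck et al.\ \citep{ble} gave the first polynomial-time algorithm with regret $\tO(\poly(d)\sqrt T)$ from one value per round. The dependence on $d$ was improved in \citep{fokkema} and recently brought to $d^{3/2}$ \citep{bakhtiari}. Two earlier methods are closest to ours. Agarwal et al.\ \citep{afhkr} sample few points repeatedly, but need the loss to be the same in all rounds; Cardoso and Xu \citep{cardoso} extend their method to a risk-averse objective. Hazan and Li \citep{hazanli} treat adversarial losses by running a finite-armed algorithm on a grid inside a shrinking region. Their grid is exponential in $d$, and their algorithm restarts when the optimum moves.

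\begin{table}[t]
\small\centering
\caption{Regret and hard violation for adversarial convex losses. Factors $\poly(d,\log T)$ are omitted. The result of \citep{hutchinson} assumes a known strictly feasible point.}
\label{tab}
\begin{tabular}{l|llcc}\hline
Reference & Loss feedback & Constraint feedback & Regret & Violation\\\hline\hline
\citep{hikima} & two exact values & whole function & $\sqrt T$ & $T^{3/4}$\\
\citep{sinha} & gradient & exact value and gradient & $\sqrt T$ & $\sqrt T$\\
\citep{bala}, $d=2$ & gradient & whole function & $\sqrt T$ & $T^{1/3}$\\
\citep{hutchinson} & whole function & noisy value, fixed linear $g$ & $\sqrt T$ & $0$\\\hline
Theorem~\ref{thm:main} & one noisy value & any, one-point accuracy $W$ & $\sqrt T$ & $W$\\
Theorem~\ref{thm:noise} & one noisy value & value with noise $\sigma$, drift $C$ & $\sqrt T$ & $1+\sigma\sqrt T+\min\{C,\sigma T\}$\\
Theorem~\ref{thm:risk} & one noisy value & one sample, risk constraint & $\sqrt T$ & $\sqrt T$\\\hline
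\end{tabular}
\end{table}

\subsection{Contribution}

Our main result is Theorem~\ref{thm:main}. Algorithm~\ref{alg} plays $\tO(d^{10})$ distinct points, has regret $\tO(d^9\sqrt T)$, and has hard violation $\tO(d^6W)$, where $W$ is the accuracy attainable at one fixed point. The regret bound does not depend on $W$. To our knowledge, the bound on the number of points is new even without constraints.

Theorem~\ref{thm:noise} determines the minimax hard violation, up to $\poly(d,\log T)$, for every noise level and drift. This answers the two questions of \citep{hikima} above. Theorem~\ref{thm:risk} covers constraints that are nonlinear functionals of the feedback distribution. Table~\ref{tab} compares the rates. Our constants and powers of $d$ are large, and we do not improve the dimension dependence of unconstrained BCO.

\subsection{Organization}

Section~\ref{sec:pre} describes the model and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:analysis} proves the main theorem and states its consequences. Section~\ref{sec:conc} lists open questions. The remaining proofs are in the appendices.

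\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $[a]_+=\max\{a,0\}$, and $e_1,\dots,e_d$ for the standard basis. An affine function $h(u)=a+\ip bu$ has slope $b$ and norm $\|h\|=|a|+\|b\|_2$. The expectation given everything before the learner's random choice in round $t$ is $\E_t$. The notation $\tO$ hides powers of $\log(2dT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

\subsection{Assumptions}

\begin{assumption}[Convexity and boundedness]\label{a1}
The set $\cX\subseteq\R^d$ is compact and convex with nonempty interior. The functions $f_t,g_t:\cX\to[-1,1]$, $1\le t\le T$, are convex and are fixed before the game.
\end{assumption}

\begin{assumption}[Feasibility]\label{a2}
The set $\cF=\{x\in\cX:g_t(x)\le0\text{ for all }t\}$ is nonempty.
\end{assumption}

\begin{assumption}[One-point feedback]\label{a3}
After playing $x_t$, the learner observes $y_t\in[-2,2]$. Given the past and the learner's current random choice, $y_t$ has mean $f_t(x_t)$. The learner also receives a constraint signal $o_t$.
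\end{assumption}

The set $\cF$ is unknown and may be a single point. Several constraints are handled by taking their maximum.

\subsection{Performance metrics}

We measure the regret, the hard violation and the number of distinct decisions:
\[
R_T=\sup_{x\in\cF}\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x)\bigr),\qquad
V_T=\sum_{t=1}^T[g_t(x_t)]_+,\qquad
N_T=|\{x_1,\dots,x_T\}|.
\]

\subsection{Violation estimator}

The signals $o_t$ enter only through the following one-point problem, with parameters $\pi,\gamma\in(0,1)$ and $L\ge1$. A starting round $t_0$ and a point $x$ are determined by the past. In each round from $t_0$ until some stopping time, $x$ is \emph{surveyed} with probability $\pi$, independently of the past. This means that $x$ is played and its signal is recorded.

\begin{definition}\label{def:est}
A \emph{violation estimator of accuracy $W\ge1$} computes numbers $\widehat V_t(x)$ from the signals recorded up to round $t$. Conditionally on the history before $t_0$, with probability at least $1-e^{-L/2}$, they satisfy
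\begin{equation}\label{eq:est}
\Bigl|\widehat V_t(x)-\sum_{\tau=t_0}^t[g_\tau(x)]_+\Bigr|\le W+\gamma\sum_{\tau=t_0}^t[g_\tau(x)]_+
\end{equation}
for every $t$ up to the stopping time.
\end{definition}

In our application $1/\pi$ and $1/\gamma$ are $\poly(d,\log(T/\delta))$.

\subsection{Frames}

Let $\ell:\cX\to(0,\infty)$ be continuous and convex, and let $p\ge d+1$ be an integer. Let $\nu$ be the probability measure on $\cX$ with density proportional to $\ell^{-p}$. Our potential is the power mean
\[
\Psi(\ell)=\Bigl(\frac1{\vol\cX}\int_\cX\ell(x)^{-p}\,dx\Bigr)^{-1/p}.
\]

\begin{definition}\label{def:frame}
A \emph{frame} for $\ell$ consists of $S>0$, $z\in\R^d$ and an invertible matrix $A$ such that $\rho(x)=S/\ell(x)$ and $u(x)=A^{-1}(x-z)$ satisfy
\[
\tfrac12\le\E_\nu\rho\le1,\qquad
\|\E_\nu[\rho u]\|_2\le\frac1{200\sqrt d},\qquad
50^2I\preceq\E_\nu[\rho^2uu^\top]\preceq100^2I .
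\]
\end{definition}

A frame always exists: choose $S$, $z$ and $A$ in turn so that the three moments equal $3/4$, $0$ and $5000I$. Once a frame is fixed we use the coordinates $u$. Thus $f_t(u)$ means $f_t(z+Au)$, and $f_t(0)$ is the loss at $z$.

\section{Proposed Algorithm}\label{sec:alg}

The algorithm has a regret budget $B$. It maintains a positive convex function $\ell$ which, at every feasible $x$, is a lower bound on the unspent budget $B+\sum_\tau(f_\tau(x)-f_\tau(x_\tau))$. Positivity of $\ell$ therefore certifies that the regret is at most $B$.

Time is divided into phases, and each phase uses a fixed finite list of points. A phase ends when some vertex of a small cross-polytope has become clearly worse than its center, or clearly infeasible. If the cause is a slope, a finite-armed learner has already profited from it. If the cause is curvature or infeasibility, we can raise $\ell$ on a substantial part of $\nu$. In both cases $\Psi(\ell)$ grows by a fixed factor. Since $\Psi(\ell)=O(B+T)$, the number of phases is polylogarithmic.

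\paragraph{Parameters.}
For a sufficiently large absolute constant $C_0$, set
\begin{equation}\label{eq:par}
\begin{gathered}
L=\lceil C_0\log(2dT/\delta)\rceil,\quad p=dL,\quad
\theta=\frac{10^{-11}}{p^2\sqrt d},\quad
\varepsilon=\frac{10^{-5}}{p\sqrt d},\quad
\gamma=\frac1{\lceil10^6d/\varepsilon\rceil},\\
s=\frac1{100d},\quad \beta=10^{-3},\quad M=\lceil72L/\varepsilon^2\rceil,\quad
K=2d+1+2d(2dM+1)(14/\gamma+1),\\
\pi=\beta/K,\quad E=3\sqrt{TL/\pi}+2L/\pi,\quad B=\frac E{\theta\gamma},\quad \Lambda=\frac{3W}\gamma .
\end{gathered}
\end{equation}
Then $1/\theta=O(d^{5/2}L^2)$, $1/\gamma=O(d^{5/2}L)$ and $K=O(d^{15/2}L^4)$.

\paragraph{The list.}
A phase starting in round $t_0$ fixes a frame for $\ell$ and sets $\Delta=18\theta S$. The \emph{anchors} are $\cA=\{0,\pm e_1,\dots,\pm e_d\}$, and the nonzero anchors are the \emph{vertices}. Draw $\xi_1,\dots,\xi_M$ independently and uniformly from $[-s,s]^d$. Let $\xi^{k\pm}$ denote $\xi$ with its $k$th coordinate replaced by $\pm s$. The \emph{base points} are $2v$ and $2v+\xi_m^{k\pm}$, for all vertices $v$, $m\le M$ and $k\le d$. The \emph{probes} are the points $u/\lambda$, where $u$ is a base point and
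\[
\lambda\in\cG=\{1,1+\gamma,1+2\gamma,\dots,15\}.
\]
Anchors and probes form a list of $K$ entries, with coinciding points kept as separate entries. Every entry has $\ell_1$-norm at most $3$, and lies in $\cX$ by Lemma~\ref{lem:frame} below. All entries start \emph{active}. Probes may be retired during the phase, but anchors are not.

\paragraph{One round.}
Exactly one of the following events occurs in round $t$. Each entry is \emph{surveyed} with probability $\pi$, and each anchor $v$ is \emph{pulled} with probability
\begin{equation}\label{eq:q}
q_t(v)=(1-2\beta)w_t(v)+\frac\beta{2d+1},\qquad
w_t(v)\propto\exp\Bigl(-\eta\sum_{\tau=t_0}^{t-1}\frac{y_\tau\ind\{v\text{ pulled in }\tau\}}{q_\tau(v)}\Bigr).
\end{equation}
Here $w_t$ is a distribution on $\cA$ and $\eta=1/(6000d\sqrt T)$, so the pulls follow a version of Exp3 \citep{auer}. The chosen point is played. If it is a retired probe, the center $0$ is played instead and the feedback is discarded. For each active entry we maintain
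\begin{equation}\label{eq:stat}
\widehat F_t(u)=\frac1\pi\sum_{\tau=t_0}^ty_\tau\ind\{u\text{ surveyed in }\tau\},\quad
\widehat\Phi_t(u)=\frac{\widehat F_t(u)-\widehat F_t(0)}\Delta,\quad
\widehat\chi_t(u)=\widehat\Phi_t(u)+\frac{\widehat V_t(u)}\Lambda .
\end{equation}
We also put $\widehat m_t=\min_{v\in\cA}\widehat\Phi_t(v)\le0$.

\paragraph{The update.}
The phase ends in the first round $t$ in which some vertex $v$ has $\widehat\chi_t(v)\ge1$. For base points $u$, and for $c=\pm2v$, define
\begin{equation}\label{eq:flat}
\begin{aligned}
\widehat\chi_t^\flat(u)&=\min\{\lambda\widehat\chi_t(u/\lambda)+\lambda-1:\ \lambda\in\cG,\ u/\lambda\text{ active}\},\\
\widehat b(c)_k&=\frac1M\sum_{m=1}^M\frac{\widehat\chi_t^\flat(c+\xi_m^{k+})-\widehat\chi_t^\flat(c+\xi_m^{k-})}{2s}.
\end{aligned}
\end{equation}
The new lower bound is
\begin{equation}\label{eq:update}
\begin{aligned}
\ell^+(x)&=(1-\theta)\ell(x)+\Delta\max\{h_+(u(x)),h_-(u(x))\},\\
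h_\pm(u)&=\widehat\chi_t^\flat(\pm2v)+\ip{\widehat b(\pm2v)}{u\mp2v}-\widehat m_t-\tfrac1{10}.
\end{aligned}
\end{equation}
The minimum in \eqref{eq:flat} is needed because the cumulative loss can rise very steeply outside the cross-polytope. Probes there are too costly to keep measuring. The minimum estimates a convex Lipschitz minorant whose values are determined by the probes that remain active. The discount $1-\theta$ pays for estimation errors, which grow with the distance from the center at most as fast as $\ell$ does.

\begin{algorithm}[t]
\caption{Constrained BCO with few distinct decisions}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T$, $\delta$, and a violation estimator of accuracy $W$ for the parameters \eqref{eq:par}.
\STATE Set $\ell\equiv B$ and start a phase: compute a frame, draw the list, reset all statistics.
\FOR{$t=1,\dots,T$}
\STATE Survey an entry or pull an anchor, and observe $y_t$ and $o_t$.
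\STATE Update \eqref{eq:q} and \eqref{eq:stat}.
\IF{$\widehat\chi_t(v)\ge1$ for some vertex $v$}
\STATE Replace $\ell$ by $\ell^+$ from \eqref{eq:update}. If $t<T$, start a new phase.
\ELSE
\STATE Retire every active probe $u$ with $\widehat\chi_t(u)\ge25$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\ell^+$ is undefined or not positive, the learner repeats its last decision until round $T$. We will see that with high probability this never happens.

Several ingredients have precedents. The potential is related to centroid cutting-plane methods \citep{bv} and to projective potentials \citep{karmarkar}. Its density is a mixture of exponential weights over learning rates, as in \citep{squint}. Radial transformations of convex functions appear in \citep{renegar,fokkema}, and random finite differences on a cube are used in \citep{lsv} to obtain approximate subgradients.

\section{Theoretical Analysis}\label{sec:analysis}

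We begin with the geometry of frames. The first lemma follows from standard facts on convex bodies and is proved in Appendix~\ref{app:geo}.

\begin{lemma}\label{lem:moment}
If $h$ is affine and $Y=h/\ell$, then $(\E_\nu Y^2)^{1/2}\le5\,\E_\nu|Y|$ and $\sup_\cX|Y|\le2p\,(\E_\nu Y^2)^{1/2}$.
\end{lemma}

\begin{lemma}\label{lem:frame}
Fix a frame, and let $h(u)=a+\ip bu$.
\begin{enumerate}
\item[(a)] $(\E_\nu[\rho^2h^2])^{1/2}\le100\|h\|$, and $\rho|h|\le200p\|h\|$ on $\cX$.
\item[(b)] $\E_\nu[\rho|h|]\ge4.5\|b\|_2$.
\item[(c)] Every point with $\|u\|_2\le4$ belongs to $\cX$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:moment} applies to $\rho h$ for every affine $h$. In particular $(\E_\nu\rho^2)^{1/2}\le5$, so $(\E_\nu[\rho^2h^2])^{1/2}\le5|a|+100\|b\|_2$. This gives (a).

The same lemma gives $\E_\nu|\rho\ip bu|\ge10\|b\|_2$. Hence $\E_\nu[\rho|h|]\ge10\|b\|_2-|a|\E_\nu\rho$. Also $\E_\nu[\rho|h|]\ge|\E_\nu[\rho h]|\ge|a|\E_\nu\rho-\|b\|_2/200$. Averaging these two bounds gives (b).

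For (c), suppose that $h\le0$ on $\cX$. Then $4.5\|b\|_2\le-\E_\nu[\rho h]\le-a\E_\nu\rho+\|b\|_2/200$, so $a\le-4\|b\|_2$. Thus every closed halfspace containing $\cX$ contains the ball of radius $4$.
\end{proof}

We use the following observation several times. If $\psi$ is convex on $\cX$, $\psi(0)\ge0$, and $\psi\le c$ at every vertex, then each subgradient of $\psi$ at $0$ has coordinates in $[-c,c]$. Therefore
\begin{equation}\label{eq:cone}
\psi(u)\ge-c\|u\|_1\ \text{ on }\cX,\qquad \psi(u)\le c\ \text{ whenever }\|u\|_1\le1 .
\end{equation}

\begin{lemma}[Radial clipping]\label{lem:clip}
Let $\chi$ be convex on $\cX$, with $\chi(0)\ge0$ and $\chi\le2$ at every vertex. For $u\in\R^d$ define
\[
\chi^\flat(u)=\inf\{\lambda\chi(u/\lambda)+\lambda-1:\ \lambda\ge1,\ u/\lambda\in\cX\}.
\]
\begin{enumerate}
\item[(a)] $\chi^\flat$ is convex and $3$-Lipschitz for $\|\cdot\|_1$. It satisfies $\chi^\flat\le\chi$ on $\cX$ and $-2\|u\|_1\le\chi^\flat(u)\le3\max\{1,\|u\|_1\}-1$.
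\item[(b)] For every vertex $v$, $\ \chi^\flat(2v)+\chi^\flat(-2v)\ge\min\{\chi(v)+\chi(-v),1\}$.
\item[(c)] If $\|u\|_1\le3$, some $\lambda\in\cG$ satisfies $\lambda\chi(u/\lambda)+\lambda-1\le\chi^\flat(u)+4\gamma$ and $\chi(u/\lambda)\le9$.
\item[(d)] Let $\xi$ be uniform on $[-s,s]^d$ and $b(c)_k=\E[\chi^\flat(c+\xi^{k+})-\chi^\flat(c+\xi^{k-})]/(2s)$. Then $\chi(u)\ge\chi^\flat(c)+\ip{b(c)}{u-c}-0.03$ for all $u\in\cX$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J(u,\lambda)=\lambda\chi(u/\lambda)+\lambda-1$.

(a) The perspective of a convex function is convex. So $J$ is jointly convex, and its partial infimum $\chi^\flat$ is convex. By \eqref{eq:cone},
\begin{equation}\label{eq:J}
J(u,\lambda)\ge-2\|u\|_1+\lambda-1 .
\end{equation}
The choices $\lambda=1$ and $\lambda=\max\{1,\|u\|_1\}$ give the two upper bounds. A convex function on $\R^d$ that is at most $3\|u\|_1+2$ has all its subgradients in $[-3,3]^d$.

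(b) Let $b_0$ be a subgradient of $\chi$ at $0$, and put $\psi=\chi-\ip{b_0}\cdot$. This function is nonnegative and nondecreasing along rays from $0$. The quantity
\[
J(2v,\lambda)-\ip{b_0}{2v}=\lambda\psi(2v/\lambda)+\lambda-1
\]
is at least $\psi(v)$ if $\lambda\le2$, and at least $1$ if $\lambda\ge2$. So $\chi^\flat(2v)\ge\ip{b_0}{2v}+\min\{\psi(v),1\}$. Add the same inequality for $-v$, and use $\psi(v)+\psi(-v)=\chi(v)+\chi(-v)$.

(c) We have $J(u,3)\le8$, while \eqref{eq:J} gives $J(u,\lambda)\ge8$ for $\lambda\ge15$. So some $\lambda_0\in[1,15]$ has $J(u,\lambda_0)\le\chi^\flat(u)+\gamma$. Round it up to $\lambda\in\cG$. Convexity gives $\lambda\chi(u/\lambda)\le\lambda_0\chi(u/\lambda_0)+(\lambda-\lambda_0)\chi(0)$, and $\chi(0)\le2$. Hence $J(u,\lambda)\le\chi^\flat(u)+4\gamma\le9$, which also implies $\chi(u/\lambda)\le9$.

(d) Integration in the $k$th coordinate shows that $b(c)=\E\nabla\chi^\flat(c+\xi)$. Take expectations in
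\[
\chi^\flat(u)\ge\chi^\flat(c+\xi)+\ip{\nabla\chi^\flat(c+\xi)}{u-c-\xi}.
\]
Now use $\E\chi^\flat(c+\xi)\ge\chi^\flat(c)$ and $|\ip{\nabla\chi^\flat(c+\xi)}\xi|\le3ds=0.03$.
\end{proof}

For a phase starting in round $t_0$, and any $t_0\le t\le T$, define the convex functions
\[
\Phi_t(u)=\frac1\Delta\sum_{\tau=t_0}^t\bigl(f_\tau(u)-f_\tau(0)\bigr),\qquad
\Gamma_t(u)=\frac1\Lambda\sum_{\tau=t_0}^t\Bigl[g_\tau(u)-\frac1T\Bigr]_+,\qquad
\chi_t=\Phi_t+\Gamma_t .
\]
The function $\Gamma_t$ vanishes on $\cF'=\{x\in\cX:g_\tau(x)\le1/T\text{ for all }\tau\}$. For $x^\star\in\cF$, convexity gives $(1-1/T)x^\star+\cX/T\subseteq\cF'$. Hence
\begin{equation}\label{eq:vol}
\vol\cF'\ge T^{-d}\vol\cX .
\end{equation}
The next lemma, proved in Appendix~\ref{app:good}, collects the probabilistic estimates.

\begin{lemma}[Good event]\label{lem:good}
With probability at least $1-\delta/2$, the following hold in every round $t$ of every phase. Sums in (G1) and (G3) run from the start of the phase to $t$.
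\begin{enumerate}
\item[(G1)] $|\widehat F_t(u)-\sum_\tau f_\tau(u)|\le E$ for every entry $u$ active in round $t$.
\item[(G2)] Inequality \eqref{eq:est} holds for every entry active in round $t$.
\item[(G3)] $\sum_\tau(f_\tau(x_\tau)-\E_\tau f_\tau(x_\tau))\le E$, and $\sum_\tau\bigl(\sum_{v'\in\cA}w_\tau(v')f_\tau(v')-f_\tau(v)\bigr)\le E$ for every $v\in\cA$.
\item[(G4)] If $\chi_t\le2$ at every vertex, then for every vertex $v$ and every $k$,
\[
\Bigl|\frac1M\sum_{m=1}^M\frac{\chi_t^\flat(2v+\xi_m^{k+})-\chi_t^\flat(2v+\xi_m^{k-})}{2s}-b(2v)_k\Bigr|\le\frac\varepsilon2,
\]
where $b$ is defined from $\chi_t$ as in Lemma~\ref{lem:clip}(d).
\end{enumerate}
On the same event,
\begin{enumerate}
\item[(G5)] $\sum_{\tau\le T}Z_\tau\le2\sum_{\tau\le T}\E_\tau Z_\tau+L$, where $Z_\tau=[g_\tau(x_\tau)-1/T]_+$ if an active entry is surveyed in round $\tau$, and $Z_\tau=0$ otherwise.
\end{enumerate}
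\end{lemma}

The rest of the argument is deterministic. We first describe what is known during a phase.

\begin{lemma}\label{lem:phase}
Assume the good event, and consider a round $t$ of a phase with $S\ge B/8$.
\begin{enumerate}
\item[(a)] At every anchor, $\chi_t\le2$ and $\Gamma_t\le4$. Moreover, $\Phi_t(u)\ge-2\|u\|_1$ on $\cX$.
\item[(b)] At every entry active in round $t$, $\ \chi_t\le26$, $\ \Gamma_t\le32$, $\ |\widehat\Phi_t-\Phi_t|\le\gamma$ and $|\widehat\chi_t-\chi_t|\le34\gamma$.
\item[(c)] At every base point, $\widehat\chi_t^\flat$ is defined and $|\widehat\chi_t^\flat-\chi_t^\flat|\le600\gamma$.
\item[(d)] $\Delta^{-1}\sum_{\tau=t_0}^t(f_\tau(x_\tau)-f_\tau(0))\le\widehat m_t+0.04$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Delta\ge2E/\gamma$. Shifting the constraints by $1/T$ changes a cumulative violation by at most $1$. So (G1), (G2) and $W\ge1$ give, at active entries,
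\begin{equation}\label{eq:err}
|\widehat\Phi_t-\Phi_t|\le\gamma,\qquad|\widehat V_t/\Lambda-\Gamma_t|\le\gamma(1+\Gamma_t).
\end{equation}
Each of $\Phi_t$ and $\Gamma_t$ changes by at most $\gamma$ in one round.

(a), (b) Put $\kappa=1$ for a vertex, and $\kappa=25$ for a probe active in round $t$. If $t>t_0$, then $\widehat\chi_{t-1}<\kappa$ at this entry. Applying \eqref{eq:err} in round $t-1$ and adding one round gives
\[
\Phi_t+(1-\gamma)\Gamma_t\le\kappa+4\gamma .
\]
This also holds for $t=t_0$. In particular $\Phi_t\le2$ at the vertices, so $\Phi_t(u)\ge-2\|u\|_1$ by \eqref{eq:cone}. Thus $\Phi_t\ge-6$ on the list. The display now gives $\Gamma_t\le32$ and $\chi_t\le\kappa+36\gamma$. By convexity $\Gamma_t(0)=\chi_t(0)\le2$ too. At anchors $\Gamma_t=\chi_t-\Phi_t\le4$. The error bounds follow from \eqref{eq:err}.

(c) Suppose that a probe $u$ was retired in a round $t'<t$. Then $\chi_{t'}(u)\ge24$. The function $\Phi_t-\Phi_{t'}$ is convex, vanishes at $0$, and is at most $4$ at the vertices. By \eqref{eq:cone} it is at least $-12$ at $u$. Since $\Gamma_t\ge\Gamma_{t'}$, we get $\chi_t(u)\ge12$. It follows that the probe supplied by Lemma~\ref{lem:clip}(c) for $\chi_t$ is still active. Every term of the minimum in \eqref{eq:flat} has error at most $15\cdot34\gamma$. The total error is therefore at most $514\gamma$.

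(d) Let $m=\min_{v\in\cA}\Phi_t(v)\in[-2,0]$. Split $\Delta^{-1}\sum_\tau(\E_\tau f_\tau(x_\tau)-f_\tau(0))$ according to the sampling rule. By (G3), the weights $w_\tau$ contribute at most $(1-2\beta)(m+\gamma/2)\le m+4\beta+\gamma/2$. The uniform pulls contribute at most $2\beta$. Surveys of an entry $u$ contribute $\pi\Phi_{t'}(u)\le26\pi$, where $t'\le t$ is its last active round, so all surveys contribute at most $26\beta$. Passing to the realized losses costs at most $\gamma/2$ by (G3). The total is at most $m+32\beta+\gamma\le\widehat m_t+0.04$.
\end{proof}

The key lemma shows that each update keeps the lower bound valid and increases the potential.

\begin{lemma}[Progress]\label{lem:progress}
Assume the good event. Suppose that a phase with $S\ge B/8$ runs from $t_0$ to $t$ and ends with an update. Then $\ell^+$ is positive, continuous and convex, $\Psi(\ell^+)\ge e^\theta\Psi(\ell)$, and
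\begin{equation}\label{eq:valid}
\ell^+(x)\le\ell(x)+\sum_{\tau=t_0}^t\bigl(f_\tau(x)-f_\tau(x_\tau)\bigr)\qquad\text{for all }x\in\cF'.
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be the vertex used in the update, and write $\widehat b_\pm=\widehat b(\pm2v)$. By (G4) and Lemma~\ref{lem:phase}(c),
\[
\|\widehat b_\pm-b(\pm2v)\|_\infty\le\varepsilon/2+600\gamma/s\le\varepsilon .
\]

\paragraph{Part (i): Proof of \eqref{eq:valid}.}
Define $h_\pm^\star(u)=\chi_t^\flat(\pm2v)+\ip{b(\pm2v)}{u\mp2v}-\widehat m_t-\frac1{10}$. Then
\[
\|h_\pm-h_\pm^\star\|\le600\gamma+2\varepsilon+\sqrt d\,\varepsilon\le4\sqrt d\,\varepsilon .
\]
Since $\Delta=18\theta\rho\ell$, Lemma~\ref{lem:frame}(a) gives, everywhere on $\cX$,
\[
\Delta|h_\pm-h_\pm^\star|\le18\cdot200p\cdot4\sqrt d\,\varepsilon\cdot\theta\ell\le\theta\ell .
\]
For $x\in\cF'$ we have $\chi_t(u(x))=\Phi_t(u(x))$. Lemmas~\ref{lem:clip}(d) and~\ref{lem:phase}(d) therefore give
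\[
\Delta h_\pm^\star(u(x))\le\Delta\bigl(\Phi_t(u(x))-\widehat m_t-0.07\bigr)\le\sum_{\tau=t_0}^t\bigl(f_\tau(x)-f_\tau(x_\tau)\bigr).
\]
Substituting the last two displays into \eqref{eq:update} proves \eqref{eq:valid}.

\paragraph{Part (ii): The increment is positive on average.}
The stopping rule gives $\chi_t(v)\ge1-34\gamma$. Also $\chi_t(-v)\ge\Phi_t(-v)\ge\widehat m_t-\gamma$. Using $\widehat m_t\le0$, Lemma~\ref{lem:clip}(b) and Lemma~\ref{lem:phase}(c), we obtain
\[
\frac{h_+(2v)+h_-(-2v)}2\ge\frac{1+\widehat m_t-1235\gamma}2-\widehat m_t-\frac1{10}\ge0.39 .
\]
Put $D=\|\widehat b_+-\widehat b_-\|_2$. It follows that $(h_+(0)+h_-(0))/2\ge0.39-D$. Both slopes have coordinates in $[-4,4]$. Write
\[
\varphi=\max\{h_+,h_-\}=\tfrac12(h_++h_-)+\tfrac12|h_+-h_-| .
\]
Apply Definition~\ref{def:frame} to the first term and Lemma~\ref{lem:frame}(b) to the second. This gives
\begin{equation}\label{eq:gain}
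\E_\nu[\rho\varphi]\ge\frac{0.39}2-D-\frac{4\sqrt d}{200\sqrt d}+2.25D\ge\frac16 .
\end{equation}

\paragraph{Part (iii): The potential grows.}
We have $|\widehat\chi_t^\flat(\pm2v)|\le6$ and $|\widehat m_t|+0.1\le3$, so $\|h_\pm\|\le6+8+3+4\sqrt d\le21\sqrt d$. Write $\ell^+=(1+\omega)\ell$, where $\omega=18\theta\rho\varphi-\theta$. By \eqref{eq:gain} and Lemma~\ref{lem:frame}(a),
\[
\E_\nu\omega\ge2\theta,\qquad(\E_\nu\omega^2)^{1/2}\le10^5\sqrt d\,\theta,\qquad\sup_\cX|\omega|\le10^5p\sqrt d\,\theta\le\frac1{2p}.
\]
So $\ell^+$ is positive. It is continuous and convex by construction. For $|\omega|\le1/(2p)$ and $p\ge2$, Taylor's theorem gives $(1+\omega)^{-p}\le1-p\omega+3p^2\omega^2$. Therefore
\[
\Bigl(\frac{\Psi(\ell)}{\Psi(\ell^+)}\Bigr)^p=\E_\nu(1+\omega)^{-p}\le1-2p\theta+3\cdot10^{10}p^2d\,\theta^2\le1-p\theta\le e^{-p\theta}.\qedhere
\]
\end{proof}

\subsection{General constraint feedback case}

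\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, run Algorithm~\ref{alg} with a violation estimator of accuracy $W$. With probability at least $1-\delta$,
\[
N_T=O(d^{10}L^7),\qquad R_T=O(d^9L^6\sqrt T),\qquad V_T=O(d^6L^4W),
\]
where $L=O(\log(2dT/\delta))$ and the constants are absolute.

Suppose that $\cX$ is given by a membership oracle, an inner ball of radius $r_0$ and an outer ball of radius $r_1$. On the same event, all frames together take $\poly(d,L,\log(r_1/r_0))$ oracle calls and arithmetic operations. The remaining work is $\poly(d,L)$ operations and estimator updates per round.
\end{theorem}

\begin{proof}
Assume the good event.

\paragraph{Part (i): The number of decisions.}
We claim that after $k$ updates, the last of them in round $t$, the function $\ell$ is positive, continuous and convex, and
\begin{equation}\label{eq:inv}
\Psi(\ell)\ge Be^{k\theta},\qquad \ell(x)\le B+\sum_{\tau\le t}\bigl(f_\tau(x)-f_\tau(x_\tau)\bigr)\quad\text{for all }x\in\cF'.
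\end{equation}
This holds for $k=t=0$. By Lemma~\ref{lem:progress}, the induction step only requires that \eqref{eq:inv} implies $S\ge B/8$ for the next frame.

By \eqref{eq:inv}, $\ell\le B+2T\le3BT$ on $\cF'$. Let $x_0$ minimize $\ell$ on $\cX$, and put $\alpha=1/(12T)$. By convexity, $\ell\le\ell(x_0)+B/4$ on $(1-\alpha)x_0+\alpha\cF'$. By \eqref{eq:vol}, this set has volume at least $(12T^2)^{-d}\vol\cX$. Since $p=dL$ and $2^L\ge12T^2$,
\[
B\le\Psi(\ell)\le(12T^2)^{d/p}\bigl(\ell(x_0)+B/4\bigr)\le2\ell(x_0)+B/2 .
\]
Thus $\ell(x_0)\ge B/4$. Now $1/2\le\E_\nu\rho\le S/\ell(x_0)$ gives $S\ge B/8$, and the claim follows.

From \eqref{eq:vol} and \eqref{eq:inv} we also get $Be^{k\theta}\le\Psi(\ell)\le T^{d/p}\cdot3BT\le6BT$. So there are at most $1+\log(6T)/\theta\le L/\theta$ phases. Hence $N_T\le KL/\theta=O(d^{10}L^7)$.

\paragraph{Part (ii): The regret.}
Fix $x\in\cF$, and let $\ell$ be the final lower bound. By \eqref{eq:inv}, the regret against $x$ over the completed phases is at most $B-\ell(x)$. If there is an unfinished phase, its regret is at most $\Delta(1+2\|u(x)\|_1)$ by Lemma~\ref{lem:phase}(a),(d). Apply Lemma~\ref{lem:frame}(a) to $h(u)=1+2\ip{\operatorname{sign}u(x)}u$, whose norm is at most $3\sqrt d$. This gives
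\[
\Delta(1+2\|u(x)\|_1)\le18\theta\cdot600p\sqrt d\cdot\ell(x)\le\ell(x).
\]
Hence $R_T\le B$. If $T\ge L/\pi$, then $B\le5\sqrt{TL/\pi}/(\theta\gamma)=O(d^9L^6\sqrt T)$. Otherwise $R_T\le2T\le2\sqrt{TL/\pi}$, which is smaller.

\paragraph{Part (iii): The violation.}
A round that does not survey an active entry plays an anchor. By Lemma~\ref{lem:phase}(a), such rounds contribute at most $4(2d+1)\Lambda$ per phase to $\sum_\tau[g_\tau(x_\tau)-1/T]_+$. For the other rounds, apply Lemma~\ref{lem:phase}(b) in the last active round of each entry. It shows that $\sum_\tau\E_\tau Z_\tau\le32K\pi\Lambda=32\beta\Lambda$ per phase. By (G5),
\[
V_T\le1+L+\frac L\theta(8d+4+64\beta)\Lambda=O(d^6L^4W).
\]
Appendix~\ref{app:geo} shows how to compute the frames within the stated time, with total failure probability at most $\delta/2$.
\end{proof}

\begin{remark}
A polynomial in $d$ and $\log T$ is the right form for $N_T$. Minimizing a bounded convex function on the cube to accuracy $\epsilon$ needs $\Omega(d\log(1/\epsilon))$ evaluations, even for a randomized method that may fail with constant probability \citep{braun}. Take $f_t\equiv f$ with exact values and no constraint. Repeating a point gives no information, so regret at most $T^{3/4}$ requires $\Omega(d\log T)$ distinct points.
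\end{remark}

\begin{remark}\label{rem:adaptive}
Obliviousness is used only in (G4). The difference quotient there is $(3/s)$-Lipschitz in $\xi$ for $\|\cdot\|_1$. So (G4) holds deterministically if the $\xi_m$ are the cell centers of a grid with $\lceil6d/\varepsilon\rceil$ cells per axis. Make this choice, and multiply $L$ by $d$ to cover the larger union bound. The proof then applies to an adversary who chooses $f_t$ and $g_t$ from the past, provided that the violation estimator remains valid. It gives $N_T\le(dL)^{O(d)}$, $R_T\le(dL)^{O(d)}\sqrt T$ and $V_T=O(d^6L^4W)$.
\end{remark}

\subsection{Noisy and drifting constraint case}

Suppose that $o_t=g_t(x_t)+\zeta_t$. We say that the \emph{noise level} is at most $\sigma$ if $\zeta_t$ is centered and $\sigma$-sub-Gaussian, given the past and the learner's current random choice. The \emph{drift} is at most $C$ if some function $g$ satisfies $\sum_t\sup_\cX|g_t-g|\le C$. Arbitrary constraints correspond to $C=T$.

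\begin{theorem}\label{thm:noise}
Fix $\cX$, $\sigma\in[0,1]$ and $C\in[0,T]$, and put
\[
H=1+\sigma\sqrt T+\min\{C,\sigma T\}.
\]
Consider the instances that satisfy Assumptions~\ref{a1}--\ref{a3} and have noise level at most $\sigma$ and drift at most $C$.
\begin{enumerate}
\item[(a)] Given $\sigma$ and $C$, there is an explicit violation estimator with which Algorithm~\ref{alg} attains $R_T=\tO(d^9\sqrt T)$ and $V_T=\tO(d^{16}H)$, with probability at least $1-\delta$, on every such instance.
\item[(b)] Every learner with $\E R_T\le T/4$ on all such instances has $\E V_T\ge H/12$ on one of them.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:noise}. Part (b) adapts the constructions of Aggarwal \citep{aggarwal}.

\begin{remark}
For a fixed convex constraint with unit noise, regret and hard violation are both of order $\sqrt T$, up to $\poly(d,\log T)$. For exact values the violation is polylogarithmic in $T$, however the constraints vary. In every regime, allowing regret as large as $T/4$ improves the violation by at most a factor $\poly(d,\log T)$.
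\end{remark}

\subsection{Risk constraint case}

Now suppose that $g_t\equiv g$, and that each play of $x$ produces a fresh signal from an unknown distribution $P_x$. The value $g(x)$ may be any functional of $P_x$, as long as $g$ is convex.

\begin{theorem}\label{thm:risk}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $a>0$ and $\kappa\in(0,1]$ be known. Suppose that, for every $x$ and $n$, a known rule estimates $g(x)$ from $n$ independent samples of $P_x$ to within $an^{-\kappa}$, with probability at least $1-2e^{-L}$. Then there is a violation estimator with which Algorithm~\ref{alg} attains, with probability at least $1-\delta$,
\[
R_T=\tO(d^9\sqrt T),\qquad V_T=\tO\bigl(d^{14}(1+aT^{1-\kappa})\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:risk}. Both of the following examples have $\kappa=1/2$.

\begin{remark}[Conditional value-at-risk]
Let the signal be $c(x,\zeta)\in[-1,1]$, where $\zeta$ is random and $c$ is convex in $x$. The conditional value-at-risk at tail probability $\alpha$ is
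\[
g(x)=\min_{|r|\le1}\bigl\{r+\alpha^{-1}\E[c(x,\zeta)-r]_+\bigr\},
\]
which is convex \citep{ru}. Its empirical version has error at most $2/\alpha$ times the uniform error of the empirical distribution function. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} gives $a=\sqrt{2L}/\alpha$.
\end{remark}

\begin{remark}[Chance constraints]
Let the signal be one bit indicating success, with log-concave success probability $Q(x)$. This is the case when success means $c(x,\zeta)\le0$, for jointly convex $c$ and log-concave $\zeta$ \citep{prekopa}. Suppose that $Q\ge Q_0$ on $\cX$ for a known $Q_0\in(0,1)$, and that we require $Q(x)\ge Q_1$, where $Q_1\in[Q_0,1]$. Take $g=\log(Q_1/Q)/\log(1/Q_0)$. Clipping the empirical frequency to $[Q_0,1]$ and using Hoeffding's inequality gives $a=\sqrt L/(Q_0\log(1/Q_0))$. Since $[Q_1-Q]_+\le\log(1/Q_0)[g]_+$, we obtain $\sum_t[Q_1-Q(x_t)]_+=\tO(d^{14}\sqrt T/Q_0)$.
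\end{remark}

\section{Conclusion and Future Directions}\label{sec:conc}

Adversarial BCO admits square-root regret with only $\poly(d,\log T)$ distinct decisions. As a result, an unknown convex constraint costs no more, up to such a factor, than estimating the violation of one fixed decision. This gives the minimax hard violation under noise and drift, and extends to risk constraints.

Three questions remain. The first is how far the powers of $d$ can be lowered. The second is whether an adaptive adversary can force a number of distinct decisions that is superpolynomial in $d$; Remark~\ref{rem:adaptive} gives only an exponential upper bound. The third is whether the bound of Theorem~\ref{thm:noise} can be attained without knowing $\sigma$ and $C$.

\appendix

\section{Proof of Lemma~\ref{lem:moment} and computation of frames}\label{app:geo}

We use two published facts about a nonconstant linear functional $X$ of a uniform point in a convex body in $\R^p$. Let $\varsigma$ be its standard deviation. First, $|X-\E X|\le(p+1)\varsigma$ everywhere on the body \citep[Theorem~4.1]{kls}. Second, $X$ has a log-concave density, which is at most $1/\varsigma$ \citep[Lemma~5.5]{lv07}. The second fact gives $\E|X|\ge\varsigma/4$. Hence
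\begin{equation}\label{eq:body}
\E X^2\le17(\E|X|)^2,\qquad\sup|X|\le(p+2)(\E X^2)^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We may assume $h\ne0$. Define
\[
\cK=\{r\cdot(1,x,y):\ x\in\cX,\ y\in[0,1]^{p-d-1},\ 0\le r\le1/\ell(x)\}\subseteq\R^p .
\]
This is a convex body, because $r\ell(x)$ is a convex function of $(r,rx)$. The parametrization has Jacobian $r^{p-1}$. So, for a uniform point of $\cK$, the variable $x$ has law $\nu$, and $R=r\ell(x)$ is independent of $x$ with density $pR^{p-1}$ on $[0,1]$.

The variable $X=RY=rh(x)$ is a linear functional on $\R^p$. By \eqref{eq:body} and independence,
\[
\E R^2\cdot\E_\nu Y^2\le17(\E R)^2(\E_\nu|Y|)^2,\qquad
\sup|Y|=\sup|X|\le(p+2)(\E_\nu Y^2)^{1/2}.
\]
Since $(\E R)^2\le\E R^2$ and $p\ge2$, both claims follow.
\end{proof}

\paragraph{Computing a frame.}
Let $\phi(x)=(1,x)/\ell(x)$ and $\Sigma=\E_\nu[\phi\phi^\top]$. Lemma~\ref{lem:moment} gives $\|\Sigma^{-1/2}\phi\|_2\le2p$. Put $\epsilon_0=10^{-5}/\sqrt d$. Apply Hoeffding's inequality to the coordinates of $\Sigma^{-1/2}\phi$ and to their pairwise products. With $\poly(d,L)$ samples from $\nu$, the empirical expectation $\widehat\E$ then satisfies, with probability at least $1-e^{-L}$ and for all $Y=h/\ell$ with $h$ affine,
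\[
|\widehat\E Y-\E_\nu Y|\le\epsilon_0(\E_\nu Y^2)^{1/2},\qquad|\widehat\E Y^2-\E_\nu Y^2|\le\epsilon_0\E_\nu Y^2 .
\]
Choose $S,z,A$ so that the three empirical moments in Definition~\ref{def:frame} are $3/4$, $0$ and $5000I$. The second inequality gives the required bounds on $\E_\nu[\rho^2uu^\top]$. The first gives $|\E_\nu\rho-3/4|\le5\epsilon_0\E_\nu\rho$ and $\|\E_\nu[\rho u]\|_2\le100\epsilon_0$. So $(S,z,A)$ is a frame.

Samples from $\nu$ come from uniform samples of $\cK$. On the good event, $\ell$ is a constant plus a weighted sum of at most $L/\theta$ maxima of two affine functions, so membership in $\cK$ can be tested in polynomial time. Each update multiplies $\ell$ by a factor in $[1/2,2]$, so $2^{-L/\theta}B\le\ell\le2^{L/\theta}B$. Thus $\cK$ has known inner and outer balls, and the logarithm of the ratio of their radii is $\poly(d,L,\log(r_1/r_0))$ after $\cX$ is centered and scaled. Such a body can be sampled to total variation error $\epsilon$ in time polynomial in this logarithm, $p$ and $\log(1/\epsilon)$ \citep{lv06}. We make the joint error of each batch of samples at most $e^{-L}$. The total failure probability is then at most $2Te^{-L}\le\delta/2$.

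\section{Proof of Lemma~\ref{lem:good}}\label{app:good}

\begin{proof}
Condition on the history at the start of a phase, including its frame. We extend martingale differences by zero after the phase ends or the entry is retired. Freedman's inequality \citep{freedman} states that a sum of at most $T$ martingale differences, each bounded by $c$ and of conditional variance at most $c'$, has absolute value at most $\sqrt{2Tc'L}+2cL/3$ with probability at least $1-2e^{-L}$.

For (G1), the differences $y_\tau\ind\{u\text{ surveyed}\}/\pi-f_\tau(u)$ have $c=3/\pi$ and $c'=4/\pi$. The resulting bound is at most $E$. Statement (G2) is Definition~\ref{def:est}.

For (G3), let $\widehat y_\tau(v)=y_\tau\ind\{v\text{ pulled}\}/q_\tau(v)$. It has conditional mean $f_\tau(v)$ and absolute value at most $c_1=6000d$. The standard bound for exponential weights gives, for every $t$ and $v$,
\[
\sum_\tau\Bigl(\sum_{v'}w_\tau(v')\widehat y_\tau(v')-\widehat y_\tau(v)\Bigr)\le\frac{\log(2d+1)}\eta+\frac{\eta Tc_1^2}2\le2dc_1\sqrt T .
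\]
By Azuma's inequality, replacing $\widehat y_\tau$ by $f_\tau$ adds at most $4c_1\sqrt{2TL}$, except with probability $e^{-L}$. Likewise, the first sum in (G3) is at most $2\sqrt{2TL}$, except with probability $e^{-L}$. Both totals are below $E$, since $1/\pi\ge10^{20}d^4$.

For (G4), fix $t$. By Assumption~\ref{a1}, the function $\chi_t$ is determined before $\xi_1,\dots,\xi_M$ are drawn. If it is at most $2$ at the vertices, the $M$ quotients are independent and lie in $[-3,3]$ by Lemma~\ref{lem:clip}(a). Hoeffding's inequality bounds the failure probability by $2e^{-M\varepsilon^2/72}\le2e^{-L}$. We take a union bound over all $t\le T$, so it does not matter that the end of the phase depends on the $\xi_m$.

For (G5), $Z_\tau\in[0,1]$ implies $\E_\tau e^{Z_\tau}\le e^{2\E_\tau Z_\tau}$. Markov's inequality bounds the failure probability by $e^{-L}$.

There are at most $T$ phases. A union bound over phases, rounds, entries and coordinates gives total failure probability $O(T^2Ke^{-L/2})$. Since $K=O(d^{15/2}L^4)$, this is at most $\delta/2$ when $C_0$ is large enough.
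\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}\label{app:noise}

\begin{proof}
For (a) we give two violation estimators and use the more accurate one.

\paragraph{Rectifying each observation.}
Let $U_\tau$ be $o_\tau$ clipped to $[0,1]$ if $x$ is surveyed in round $\tau$, and $0$ otherwise. Set $\widehat V_t(x)=\pi^{-1}\sum_{\tau=t_0}^tU_\tau$. We have $\E_\tau U_\tau=\pi\mu_\tau$ with $|\mu_\tau-[g_\tau(x)]_+|\le\sigma$. Since $U_\tau\in[0,1]$,
\[
\E_\tau e^{\pm\gamma U_\tau}\le\exp\bigl((\pm\gamma+\gamma^2)\pi\mu_\tau\bigr).
\]
The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-2e^{-L}$, for all $t$,
\[
\Bigl|\widehat V_t(x)-\sum_\tau\mu_\tau\Bigr|\le\gamma\sum_\tau\mu_\tau+\frac L{\gamma\pi}.
\]
So \eqref{eq:est} holds with $W_1=2\sigma T+L/(\gamma\pi)$.

\paragraph{Averaging before rectifying.}
Let $j=t-t_0+1$, and let $n$ be the number of surveys of $x$ so far. Let $\widehat V_t(x)$ be $j$ times the average of the $n$ signals clipped to $[0,1]$, or $0$ if $n=0$. If $j\le8L/\pi$, the error is at most $8L/\pi$.

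By the Chernoff bound and the sub-Gaussian martingale bound, the following hold with probability at least $1-3Te^{-L}\ge1-e^{-L/2}$. Whenever $j>8L/\pi$, we have $n\ge\pi j/2$. For every $n$, the first $n$ recorded noises have a sum of absolute value at most $\sigma\sqrt{2nL}$. The average is then within $\sigma\sqrt{2L/n}+C/n$ of $g(x)$, where we may assume $|g|\le1$. Also $|j[g(x)]_+-\sum_\tau[g_\tau(x)]_+|\le C$. So \eqref{eq:est} holds with
\[
W_2=2\sigma\sqrt{TL/\pi}+(3C+8L)/\pi .
\]
Since $1/(\gamma\pi)=\tO(d^{10})$ and $1+\min\{\sigma T,\sigma\sqrt T+C\}\le H$, we have $\min\{W_1,W_2\}=\tO(d^{10}H)$. Theorem~\ref{thm:main} proves (a).

\paragraph{Lower bound.}
Let $\phi$ be an affine map from $\cX$ onto $[0,1]$, and let $f_t=-\phi$ be observed exactly. Whenever $g_t\equiv0$, the regret assumption gives $\E\sum_t\phi(x_t)\ge3T/4$. We use three constructions, each with a nonempty feasible set.

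First, one of the constraints $g_t\equiv\phi$ and $g_t\equiv1-\phi$ causes expected violation at least $1/2$ in round $1$.

Second, if $\sigma>0$, use $N(0,\sigma^2)$ noise and compare $g_t\equiv0$ with $g_t\equiv\sigma\phi/(2\sqrt T)$. The Kullback--Leibler divergence between the two transcripts is at most $1/8$, so their total variation distance is at most $1/4$. Under the second constraint we therefore have $\E\sum_t\phi(x_t)\ge T/2$, and $\E V_T\ge\sigma\sqrt T/4$.

Third, let $a=\min\{\sigma,C/T\}$, and let $\epsilon_t$ be independent uniform signs. The constraints $g_t=a\epsilon_t\phi$, observed exactly, have drift at most $C$. They produce the same observations as $g_t\equiv0$ with noise $a\epsilon_t\phi(x_t)$, whose level is at most $\sigma$. Since $x_t$ is independent of $\epsilon_t$, they give
\[
\E V_T=\frac a2\,\E\sum_t\phi(x_t)\ge\frac38\min\{C,\sigma T\}.
\]
The same bound holds for some fixed sequence of signs. The largest of the three lower bounds is at least $H/12$.
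\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

\begin{proof}
Use the second estimator of Appendix~\ref{app:noise}, with the given rule in place of the average. The recorded signals are independent samples from $P_x$. With probability at least $1-3Te^{-L}$, the rule is accurate for every $n\le T$, and $n\ge\pi j/2$ whenever $j>8L/\pi$. For such $j$ the error is at most $ja(\pi j/2)^{-\kappa}\le2aT^{1-\kappa}/\pi$. For smaller $j$ it is at most $8L/\pi$. So \eqref{eq:est} holds with $W=(8L+2aT^{1-\kappa})/\pi$. Since $1/\pi=\tO(d^{15/2})$, Theorem~\ref{thm:main} gives the result.
\end{proof}

\end{document}
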